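# Geodesic Recovery by Conditional Wasserstein Barycenters: A Proof by Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Müller (2021) showed that when distributional responses move along a Wasserstein geodesic as the predictor moves along a line, global Fréchet regression reproduces the geodesic, both within and beyond the range of the data. The difficulty is that the regression weights have both signs. We give a short proof that does not examine these signs. By Jacobi's description of a least squares line as an average of secants, the regression criterion is a positive mixture of two-point criteria. One Euclidean identity shows that all of these have the same unique minimizer. The argument treats interpolation and extrapolation together, includes uniqueness of the fit, and also applies to local linear fits. As a complement, we derive the convergence rates for global and local estimates by a known projection argument.

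KEY WORDS: Fréchet Regression, Optimal Transport, Signed Barycenter, Geodesic Extrapolation, Jacobi's Formula.

## 1 Introduction

The 2-Wasserstein distance on the set $\mathcal W_2$ of probability measures on $\mathbb R^d$ with finite second moment is given by
$$W_2^2(\mu,\nu)=\min\{E|Z-A|^2:\ Z\sim\mu,\ A\sim\nu\}.$$
A pair $(Z,A)$ attaining the minimum is called optimal. Minimizing a positively weighted sum of squared distances yields the barycenters of Agueh and Carlier (2011). In Fréchet regression (Petersen and Müller, 2019) the weights come from least squares, and some of them are typically negative.

Barycenters with signed weights exist, and they are unique when only one weight is positive (Tornabene et al., 2024). For several positive weights, Jacobs and Zhou (2026) give sufficient conditions for uniqueness in terms of dual saddle points. Gallouët et al. (2026) show that uniqueness can fail even for absolutely continuous data. The case of two measures is well understood: see Agueh and Carlier (2011) for interpolation, and Matthes and Plazotta (2019) and Gallouët et al. (2024, Remark 2.2) for extrapolation.

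The main theorem of Fan and Müller (2021, Theorem 1) identifies the global fit for any number of responses that lie on a geodesic. Its proof locates the point where the weights change sign and splits the design there. It then bounds the two parts by opposite forms of the triangle inequality, recombines them, and minimizes the resulting quadratic. The two-point case is obtained as a corollary. Bhattacharjee and Müller (2023) use a similar idea in other metric spaces.

We argue in the opposite direction and show that the two-point case already contains the theorem. The link is the classical fact that a least squares line is a convex combination of the lines through pairs of data points (Jacobi, 1841; see Wu, 1986). For two points we use the standard technique of gluing couplings and applying a Hilbert space identity (Ambrosio et al., 2008, Chapters 7 and 9). Neither ingredient is new, and both are worked out below. Our contribution is the reduction to pairs. It dispenses with the sign-change point, the splitting and the final minimization. It also shows that there is no other minimizer, which the original argument does not verify.

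Section 2 recalls the models. The main theorem is stated in Section 3, and convergence rates are discussed in Section 4. Proofs are in Section 5, where Section 5.1 contains the entire proof of the main theorem.

## 2 Global and Local Conditional Barycenters

Let $\Omega$ be the set of absolutely continuous probability measures on a compact set $M\subset\mathbb R^d$, and let $(X,\nu)$ be a random element of $\mathbb R^q\times\Omega$. The conditional barycenter $\mu_0(x)$ minimizes $E(W_2^2(\mu,\nu)\mid X=x)$. The global model is
$$\mu_G(x)=\operatorname*{arg\,min}_{\mu\in\Omega}E\big[s_G(X,x)W_2^2(\mu,\nu)\big],\qquad s_G(X,x)=1+(X-EX)'\operatorname{Var}(X)^{-1}(x-EX).\tag{1}$$
For $q=1$, a kernel $K$ and $K_h=h^{-1}K(\cdot/h)$, the local model $\mu_{L,h}(x)$ uses instead the weights
$$s_{L,h}(X,x)=K_h(X-x)\,\frac{\kappa_2-\kappa_1(X-x)}{\kappa_0\kappa_2-\kappa_1^2},\qquad \kappa_j=E\big[K_h(X-x)(X-x)^j\big].\tag{2}$$
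Both weight functions have mean one. The estimates $\hat\mu_G(x)$ and $\hat\mu_{L,h}(x)$ are obtained by taking all expectations under the empirical distribution of a sample $(x_i,\nu_i)$, $i=1,\dots,n$.

Suppose the predictors lie on a line, so that $X=U\mathbf c+\mathbf b$ and $x=t\mathbf c+\mathbf b$ with $\mathbf c\ne0$ and $\sigma^2=\operatorname{Var}(U)>0$. For $q>1$ the inverse in (1) must then be read as a Moore–Penrose inverse. For every $q$ one obtains
$$s_G(X,x)=1+(U-EU)(t-EU)/\sigma^2.\tag{3}$$

## 3 Recovery of Geodesics

A curve $\nu(t)$ on an interval $I$ is a geodesic if $W_2(\nu(t),\nu(u))=\theta|t-u|$ for some $\theta\ge0$ and all $t,u\in I$.

**Theorem 1** (Interpolation and extrapolation along a geodesic). *Let $\nu(t)$, $t\in I$, be a geodesic in $\Omega$. Suppose that $\nu_i=\nu(t_i)$ and $x_i=t_i\mathbf c+\mathbf b$, where $t_1,\dots,t_n\in I$ and the $x_i$ are not all equal. Then*
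$$\hat\mu_G(t\mathbf c+\mathbf b)=\nu(t)\qquad\text{for every }t\in I,$$
*and this minimizer is unique, even among all measures in $\mathcal W_2$. The same holds for $\mu_G$ if $(X,\nu)=(U\mathbf c+\mathbf b,\nu(U))$, where $\mathbf c\neq0$ and $U$ takes values in $I$ and has finite positive variance.*

The choice $I=[0,1]$ gives the interpolation statement of Fan and Müller (2021, Theorem 1). If the geodesic extends to $[s_1,s_2]$, the choice $I=[s_1,s_2]$ gives their extrapolation statement, on the whole extended interval. Their hypothesis that the geodesic is the only one between its endpoints need not be imposed. The condition on the $x_i$ only ensures that the weights are defined.

**Corollary 1** (Local fits). *If $q=1$, the conclusions of Theorem 1 also hold for $\hat\mu_{L,h}$ and $\mu_{L,h}$, for every nonnegative kernel and every bandwidth for which the weights (2) are defined.*

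## 4 Rates of Convergence

This section is independent of Theorem 1. For noisy responses, Fan and Müller (2021, Theorems 2 and 3) state the rates $n^{-1}$ and $n^{-4/5}$ for the squared errors of the global and local estimates. Their main assumption is the following.

(AD) The response is $\nu=T_\#\nu_0$, where $\nu_0$ is fixed and $T$ is a random element of a convex compact class $\mathcal T$ of bijections of $M$. These maps are gradients of convex functions, $\mathrm{id}\in\mathcal T$, and $S_1\circ S_2^{-1}\in\mathcal T$ whenever $S_1,S_2\in\mathcal T$.

Let $\|\cdot\|$ be the norm of $H=L^2(\nu_0;\mathbb R^d)$. We understand compactness in $H$, which includes the case of uniform compactness. Taken literally, (AD) is very restrictive.

**Proposition 1** (Compact admissible classes). *Under (AD), $\nu=\nu_0$ almost surely. Hence $\mu_0(x)$, $\mu_G(x)$, $\hat\mu_G(x)$ and $\hat\mu_{L,h}(x)$ all equal $\nu_0$ whenever their weights are defined.*

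The two rate theorems as stated therefore hold with zero error. Their substance lies in the following setting, which is the one in which the original proofs operate.

(IS) There is a closed convex set $\mathcal K\subset H$ of maps into $M$ such that $W_2(S_{1\#}\nu_0,S_{2\#}\nu_0)=\|S_1-S_2\|$ for $S_1,S_2\in\mathcal K$. The response is $\nu=T_\#\nu_0$ for a random $T\in\mathcal K$, and all minimizations are over $\{S_\#\nu_0:S\in\mathcal K\}$.

An example is the set of maps $w\mapsto(f_1(w_1),\dots,f_d(w_d))$ of a box into itself with nondecreasing $f_k$. For local fits we also use two further conditions.

(CD) The conditional densities $g_\nu$ of $X$ given $\nu$ are twice continuously differentiable on $\mathbb R$, with $\sup_{z,\nu}|g_\nu''(z)|<\infty$. The marginal density $g=Eg_\nu$ satisfies $g(x)>0$.

(KN) The kernel $K$ is a symmetric probability density, and $\int v^4K(v)\,dv$ and $\int(1+v^6)K^2(v)\,dv$ are finite.

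**Theorem 2** (Rates for global and local fits). *Assume (IS), and let the sample consist of independent copies of $(X,\nu)$.*

*(a) If $E|X|^4<\infty$ and $\operatorname{Var}(X)$ is invertible, then $W_2^2(\hat\mu_G(x),\mu_G(x))=O_p(n^{-1})$.*

*(b) If $q=1$, (CD) and (KN) hold, and $h\asymp n^{-1/5}$, then $W_2^2(\hat\mu_{L,h}(x),\mu_0(x))=O_p(n^{-4/5})$.*

The conditions $E|X|^4<\infty$, $g(x)>0$ and $\int K^2<\infty$ are the usual ones for scalar responses; they are not listed in the original statements. No smoothness of the response densities is needed.

The projection argument behind Theorem 2 is not ours. Petersen and Müller (2026) use it for global regression of univariate distributions; see the account in Schötz (2026). It avoids the local entropy condition, which can fail in Wasserstein space (Im et al., 2026).

## 5 Proofs

We use two textbook facts about $\mathcal W_2$ (Ambrosio et al., 2008, Lemma 5.3.2 and Theorem 6.2.4).

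* **Gluing.** Given three measures, there are random vectors with these laws such that any two prescribed pairs among the three are optimal.
* **Brenier's theorem.** If one of two measures is absolutely continuous, the joint law of an optimal pair is unique.

### 5.1 Proof of Theorem 1

In the sample case, let $U$ have the empirical distribution of $t_1,\dots,t_n$. Fix $t\in I$ and put $x=t\mathbf c+\mathbf b$.

*Step 1: Reduction to pairs.* Let $U'$ be an independent copy of $U$. By (3),
$$\sigma^2s_G(X,x)=E\big[(U'-U)(U'-t)\mid U\big].\tag{4}$$
Insert this into (1) and symmetrize in $U$ and $U'$. With $\lambda=(t-U)/(U'-U)$, the criterion becomes
$$E\left[\frac{(U'-U)^2}{2\sigma^2}\Big\{(1-\lambda)W_2^2(\mu,\nu(U))+\lambda W_2^2(\mu,\nu(U'))\Big\}\right],\tag{5}$$
where the integrand is zero if $U=U'$. Since $P(U\ne U')>0$, it suffices to show that $\nu(t)$ is the unique minimizer of the expression in braces whenever $U\ne U'$.

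*Step 2: One pair.* Fix such values, write $\alpha=\nu(U)$ and $\beta=\nu(U')$, and subtract a constant to obtain
$$D(\mu)=(1-\lambda)W_2^2(\mu,\alpha)+\lambda W_2^2(\mu,\beta)-\lambda(1-\lambda)W_2^2(\alpha,\beta).$$
The distances from $\nu(t)$ to $\alpha$ and $\beta$ are $|\lambda|W_2(\alpha,\beta)$ and $|1-\lambda|W_2(\alpha,\beta)$, so $D(\nu(t))=0$. It remains to show that $D$ is nonnegative and has at most one zero.

This is clear for $\lambda\in\{0,1\}$. Otherwise one of the three coefficients in $D$ is negative, since their product is. By gluing, choose $Z\sim\mu$, $A\sim\alpha$ and $B\sim\beta$ so that the pairs belonging to the other two coefficients are optimal. Then
$$\begin{aligned}D(\mu)&\ge E\big[(1-\lambda)|Z-A|^2+\lambda|Z-B|^2-\lambda(1-\lambda)|A-B|^2\big]\\&=E|Z-(1-\lambda)A-\lambda B|^2\ \ge\ 0.\end{aligned}\tag{6}$$
If $D(\mu)=0$, both inequalities are equalities. Thus all three pairs are optimal and $Z=(1-\lambda)A+\lambda B$ almost surely. The law of the optimal pair $(A,B)$ is unique, and it determines $\mu$. ∎

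**Remark** (The role of optimal transport). The two facts from optimal transport are needed only for uniqueness. Any three points of a metric space embed isometrically in the plane, where the identity in (6) gives $D\ge0$ directly. Hence $\nu(t)$ is a minimizer in every metric space.

Uniqueness does not follow from the triangle inequality, even when geodesics are unique. Consider three unit segments joined at a common endpoint. Let $\nu(t)$, $t\in[0,1]$, run from the first tip to the second, and observe it at $t_1=0$ and $t_2=1/4$. The second and third tips have the same distances to the data, so both minimize the criterion at $t=1$.

### 5.2 Proof of Corollary 1

Reweight the population or empirical distribution of $X$ by the density $K_h(\cdot-x)/\kappa_0$, and let $\tilde X$ have the new distribution. Then
$$\operatorname{Var}(\tilde X)=\frac{\kappa_0\kappa_2-\kappa_1^2}{\kappa_0^2},\qquad E\big[(\tilde X-z)(\tilde X-x)\big]=\frac{\kappa_2-\kappa_1(z-x)}{\kappa_0}.$$
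By (4), the second quantity divided by the first is the global weight at $z$ for the new design. Multiplying it by $K_h(z-x)/\kappa_0$ gives $s_{L,h}(z,x)$. The local criterion is therefore the global criterion for $\tilde X$, and Theorem 1 applies. ∎

### 5.3 Proof of Proposition 1

By compactness, some $S\in\mathcal T$ maximizes $\|S-\mathrm{id}\|$. Since $\mathcal T$ is a group, it contains $S\circ S$. Gradients of convex functions are monotone, so $\langle S(S(w))-S(w),\,S(w)-w\rangle\ge0$. It follows that
$$\|S\circ S-\mathrm{id}\|^2\ge\|S\circ S-S\|^2+\|S-\mathrm{id}\|^2.$$
Maximality forces $S(S(w))=S(w)$ for $\nu_0$-almost every $w$, and injectivity gives $S(w)=w$ for these $w$. The maximum is thus zero, and $\nu=\nu_0$. As the weights have mean one, each criterion equals $W_2^2(\mu,\nu_0)$. ∎

### 5.4 Proof of Theorem 2

For any weight $s$ of mean one,
$$E\big[s\|S-T\|^2\big]=\|S-E(sT)\|^2+\text{a term not depending on }S.$$
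The same holds for empirical and conditional expectations. Let $\Pi$ be the projection of $H$ onto $\mathcal K$. Under (IS), the estimate is therefore $(\Pi\hat m)_\#\nu_0$, where $\hat m$ is the weighted sample mean of the maps $T_i$. The target is $(\Pi m)_\#\nu_0$, where $m=E[s_G(X,x)T]$ in (a) and $m=E(T\mid X=x)$ in (b).

Since $\Pi$ is 1-Lipschitz, it suffices to bound $\|\hat m-m\|$. Note that $\|T\|$ is bounded because $M$ is compact.

(a) With bars denoting sample means,
$$\hat m=\bar T+(x-\bar X)'\big(\overline{XX'}-\bar X\bar X'\big)^{-1}\big(\overline{XT}-\bar X\,\bar T\big).$$
This is a function of four sample means which is Lipschitz near their expectations and takes the value $m$ there. Each is a mean of independent, identically distributed, square integrable elements of a Hilbert space, so its mean squared error is $O(n^{-1})$. Hence $\|\hat m-m\|=O_p(n^{-1/2})$.

(b) Let $C=\sup_{z,\nu}|g_\nu''(z)|$. Taylor's formula gives
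$$1\ge\int_{-1}^1g_\nu(z+v)\,dv\ge2g_\nu(z)-C/3,\qquad 0\le g_\nu(z\pm1)\le g_\nu(z)\pm g_\nu'(z)+C/2.$$
Thus $g_\nu$ and $g_\nu'$ are uniformly bounded. By (IS), $T$ is a function of $\nu$, and Bayes' formula gives $E[(T-m)g_\nu(x)]=0$.

Put $V_i=(X_i-x)/h$ and
$$a_j=\frac1{nh}\sum_{i=1}^nK(V_i)V_i^j,\qquad b_j=\frac1{nh}\sum_{i=1}^nK(V_i)V_i^j(T_i-m),\qquad j=0,1,2.$$
By (KN) and the boundedness of $g$ and $\|T\|$, each of these has variance $O((nh)^{-1})=O(h^4)$. Their expectations are $EJ_j$ and $E[(T-m)J_j]$, respectively, where
$$J_j=\int K(v)v^jg_\nu(x+hv)\,dv=g_\nu(x)\int v^jK(v)\,dv+hg_\nu'(x)\int v^{j+1}K(v)\,dv+O(h^2)$$
uniformly in $\nu$.

By the symmetry of $K$, we obtain $\|b_0\|=O_p(h^2)$ and $|a_1|+\|b_1\|=O_p(h)$. Moreover, $a_0\to g(x)>0$ and $a_2\to g(x)\int v^2K(v)\,dv>0$ in probability. By (2),
$$\|\hat m-m\|=\frac{\|a_2b_0-a_1b_1\|}{a_0a_2-a_1^2}=O_p(h^2)=O_p(n^{-2/5}).\qquad∎$$

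## 6 Concluding Remarks

Identity (5) uses no property of the response space. For predictors on a line, it shows that a point which minimizes all two-point criteria also minimizes the full Fréchet regression criterion. Geodesic recovery is the case in which the pairs agree because the responses lie on one geodesic. For noisy responses the pairs generally disagree, and the rates in Section 4 rely on the flat structure (IS). We have not considered the Sinkhorn approximation studied by Fan and Müller (2021, Theorem 4).
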